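\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}

\title{Sharp Sampling Thresholds for\\ Blind Block-Sparse Spectrum Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A blind algorithm for compressive spectrum sensing (CSS) knows neither the sparsity nor the noise level, and stops when its residual looks like noise. We determine how many Gaussian measurements a pursuit algorithm needs to make this decision correctly for every spectrum that occupies $k=N^{o(1)}$ out of $N$ blocks of length $d$. The answer is a staircase in the block length. For $k^{q-1}\ll d/\log N\ll k^q$ the threshold is $c_qkd$, where $c_q=4,\,3,\,9/4,\,2,\,16/9,\dots$, and for $d\ll\log N$ it is $2ek\log N$. Above the threshold, an explicit polynomial-time blind rule succeeds. Below it, we construct spectra on which no pursuit algorithm finds a single occupied block. This converse is unconditional. It allows arbitrary selection rules, look-ahead, and unlimited computation between selections, and it extends to statistics of low coordinate degree. Within this class, the Donoho--Tanner strong threshold is therefore optimal for $d=1$, and the threshold $4kd$ of block basis pursuit is optimal for $\log N\ll d\ll k\log N$. For longer blocks we give a branching orthogonal least squares decoder that attains the optimal rate $\max\{2,c_q\}kd$, in polynomial time when $k\log k\ll\log N$.
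\end{abstract}

\end{frontmatter}

\section{Introduction}

A cognitive radio has to find the occupied parts of a wide band quickly and from few samples. Each primary user fills a block of adjacent frequencies, so the spectrum is modeled by a vector with $N$ blocks of length $d$, at most $k$ of which are nonzero \cite{EKB}. Compressive spectrum sensing (CSS) observes $m$ linear measurements of this vector. Its aim is to bring $m$ close to the information rate $kd$ while keeping the processing fast.

The receiver usually knows neither $k$ nor the noise level. Chen et al.\ \cite{CCLX} gave a stopping rule for orthogonal matching pursuit (OMP) that needs neither. Lu, Xu, Wang and Tian \cite{LXWT} developed such a rule for block orthogonal least squares (BOLS): stop when $\|D^Tr\|_{2,\infty}/\|r\|_2$ is small, where $D$ is the measurement matrix and $r$ is the residual. Their analysis rests on mutual incoherence, which for a Gaussian matrix requires $m$ of order at least $k^2d$. This leaves two questions. How many measurements does blind stopping really need? And does the $\ell_{2,\infty}$ statistic contain everything that a fast algorithm can use?

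Sharp constants are known for particular convex decoders. For $d=1$ and very sparse signals, basis pursuit recovers all signals from about $2ek\log N$ measurements, the strong threshold of Donoho and Tanner \cite{DT}. For long blocks, $\ell_2/\ell_1$ minimization does so from about $4kd$ measurements \cite{SPH,Stojnic}. Exhaustive search needs only $2kd$, the discrete form of twice the Landau rate \cite{ME}. If the signal is independent of the matrix, message passing approaches $kd$ as the blocks grow \cite{DJM}. To our knowledge, it has remained open whether the constants $2e$ and $4$ are special to convex relaxation.

Existing lower bounds concern different problems. There is low-degree evidence for a barrier near $2k\log(N/k)$ when the signal is independent of the matrix \cite{FP}. Negatively spiked Wishart models give evidence that certifying restricted isometry is hard \cite{DKWB}, and that regression with correlated designs is hard \cite{KKMR,BDT}. The planted matrices in those works are statistically far from the standard Gaussian ensemble, so they do not limit a decoder that only has to work for most Gaussian matrices. Chen, Li, Tian and Zhu \cite{CLTZ} separate matrix-independent from matrix-dependent inputs for $\ell_\infty$ recovery.

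We answer both questions for the class of \emph{pursuit algorithms}. Such an algorithm repeatedly selects the block, or small group of blocks, that maximizes a score of its choice. The class contains the usual greedy methods and cutting-plane solvers for the convex programs above. Our contributions are the following.

\begin{enumerate}
\item We introduce a blind stopping rule of order $q$, which examines chains of at most $q$ blocks. When $k^{q-1}\ll d/\log N\ll k^q$, it separates every block $k$-sparse spectrum from noise once $m/(kd)$ exceeds an explicit constant $c_q$. These constants decrease from $4$ to $1$ (Theorem~\ref{thm:stop}).

\item We prove a matching converse for every $q$, and for short blocks at the constant $2e$ (Theorem~\ref{thm:converse}). Thus the statistic of \cite{LXWT}, suitably thresholded, is optimal for $d\ll\log N$ and for $\log N\ll d\ll k\log N$. It is strictly suboptimal for longer blocks. The converse applies to recovery as well.

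\item We give a branching least squares decoder that is stable for all spectra once $m/(kd)$ exceeds $\max\{2,c_q\}$ (Theorem~\ref{thm:decode}). It improves on the constant $4$ for $q\ge2$ and reaches the information-theoretic limit for $q\ge4$. Its running time is $k^{O(k)}N^{q+o(1)}$.
\end{enumerate}

Several ideas come from other work. Hiding an object in the spectrum of a random matrix is due to Bandeira, Kunisky and Wein \cite{BKW}. Polynomials that are nonnegative on a spectral interval govern the local statistics hierarchy of Banks, Mohanty and Raghavendra \cite{BMR}. Our coupling is a form of Gaussian conditioning \cite{Bolthausen}, with dimension-free error as in Reeves \cite{Reeves}. We also use the martingale polynomials of the free Poisson process \cite{Anshelevich}.

Section~2 sets up the model. Section~3 presents the stopping rules, the converse and the decoders. Section~4 compares the thresholds with earlier ones and states their scope, and Section~5 concludes. Longer proofs are in the appendices.

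\section{Preliminaries}

\subsection{Notations and Assumptions}

The matrix $D\in\mathbb R^{m\times Nd}$ has blocks $D[1],\dots,D[N]$ of $d$ columns and independent $\mathcal N(0,1/m)$ entries. For a set $S$ of block indices, $D_S$ is the corresponding submatrix and $W_S=D_SD_S^T$. The matrix $P_S^\perp$ projects onto $V_S=\mathrm{span}(D_S)^\perp$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The sum and the maximum of the block norms of $x$ are $\|x\|_{2,1}$ and $\|x\|_{2,\infty}$. We put $\bar y=y/\|y\|$ and $L=\log N$.

All limits are taken along sequences with
\begin{equation}
k\to\infty,\qquad \log k=o(L).
\end{equation}
The notation $a\ll b$ means $a=o(b)$, and ``whp'' means with probability $1-o(1)$. The letter $C$ denotes constants that do not depend on the dimensions.

Besides Gaussian concentration and isoperimetry, we use three standard facts \cite{DS,BLM,NS}.

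\begin{itemize}
\item[(F1)] An $m\times K$ matrix with independent $\mathcal N(0,1/m)$ entries, $K\le m$, has all singular values within $\sqrt{K/m}+t$ of $1$, except with probability $2e^{-mt^2/2}$.

\item[(F2)] For a standard Gaussian vector $g$ and a square matrix $M$, we have $|g^TMg-\tr M|\le2\|M\|_F\sqrt t+2\|M\|t$, except with probability $2e^{-t}$.

\item[(F3)] For fixed $p$ and sets with $d|S_i|\le m$, Wick's formula gives, uniformly in the sets,
\[
\frac1m\E\tr(W_{S_1}\cdots W_{S_p})=\sum_{\pi\in NC(p)}\ \prod_{B\in\pi}\frac dm\Big|\bigcap_{i\in B}S_i\Big|+O(1/m).
\]
Here $NC(p)$ is the set of noncrossing partitions of $\{1,\dots,p\}$.
\end{itemize}

When all $S_i=S$, the sum in (F3) is the $p$-th moment of the Marchenko--Pastur law $\mu_\alpha$ with $\alpha=d|S|/m$. For $0<\alpha<1$, this law has an atom at $0$ and a continuous density that is positive inside
\[
I_\alpha=[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2].
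\]
Its monic orthogonal polynomials are
\begin{equation}\label{eq:Q}
Q_0=1,\quad Q_1=\lambda-\alpha,\quad Q_{j+1}=(\lambda-1-\alpha)Q_j-\alpha Q_{j-1}\quad(j\ge1).
\end{equation}

\subsection{Compressive Spectrum Sensing}

The receiver observes $y=Dx+\epsilon$, where $x$ has at most $k$ nonzero blocks. We distinguish the following regimes, in which $c$ is a finite constant.
\begin{align*}
&\text{Regime }0: && d\ll L, && m/(kL)\to c>0.\\
&\text{Regime }q\ge1: && k^{q-1}L\ll d\ll k^qL, && m/(kd)\to c>1.
\end{align*}
In all of them $m=N^{o(1)}$. The critical values of $c$ will be
\begin{equation}\label{eq:cq}
c_0=2e,\qquad c_{2p-1}=\Big(1+\frac1p\Big)^2,\qquad c_{2p}=1+\frac2p\qquad(p\ge1).
\end{equation}
We write $\QQ$ for the law of pure noise, under which $y\sim\mathcal N(0,\sigma^2I)$ is independent of $D$. The value of $\sigma$ is irrelevant for functions of $(D,\bar y)$.

\subsection{Definitions}

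\begin{definition}
A \emph{blind rule} maps $(D,\bar y)$ to ``stop'' or ``continue''. It is \emph{reliable} if it stops whp under $\QQ$ and the following holds for some constant $\eta\in(0,1)$. Whp over $D$, it continues on every $y=Dx+\epsilon$ with $x$ block $k$-sparse and $\|\epsilon\|<\eta\|Dx\|$.
\end{definition}

\begin{definition}
A decoder is \emph{stable} if, whp over $D$, its output satisfies $\|\hat x-x\|\le C\|\epsilon\|$ for every block $k$-sparse $x$ and every $\epsilon$.
\end{definition}

\begin{definition}
A \emph{pursuit algorithm of width $R$} receives $y$ and works for $N^{o(1)}$ rounds. In each round it chooses a measurable score, which assigns a number to $(F,D_F)$ for every set $F$ with $1\le|F|\le R$. The choice may depend on $y$ and on all earlier answers. The answer is a set $F$ of maximal score, with ties broken in a fixed order, and the blocks $D_F$ are \emph{revealed}. There is no limit on computation.

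The width is \emph{admissible} if $R\ll k$ in regime $0$, and $R\ll k(L/d)^{1/q}$ in regime $q\ge1$.
\end{definition}

Every constant width is admissible. Block OMP, BOLS, CoSaMP and hard thresholding, run for $\mathrm{poly}(m)$ iterations, have width one. Computing the block-coherence takes one round of width two, so the algorithm of \cite{LXWT} is included. A cutting-plane method for the dual of block basis pursuit, or of the program \eqref{eq:lasso} below, needs only the most violated block constraint. It reaches $b$ bits of accuracy in $\mathrm{poly}(m,b)$ rounds of width one.

\begin{definition}\label{def:inv}
A joint law $\PP$ of $(D,x,\epsilon)$ is \emph{invisible at width $R$} if it has three properties.
\begin{itemize}
\item[(a)] Every pursuit algorithm of width $R$ whp reveals no block in the support of $x$.
\item[(b)] If such an algorithm receives only $\bar y$, its output laws under $\PP$ and $\QQ$ differ by $o(1)$ in total variation.
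\item[(c)] Let $\Phi$ be any finite sum of functions in $L^2(\QQ)$, each depending on $\bar y$ and on at most $R$ blocks. Then $|\E_\PP\Phi-\E_\QQ\Phi|\le o(1)\sqrt{\mathrm{Var}_\QQ\Phi}$, uniformly in $\Phi$.
\end{itemize}
\end{definition}

Property (c) is the low coordinate degree criterion \cite{Kunisky}. It covers all polynomials of degree at most $R$ in the entries of $D$.

\section{Threshold Analysis and Blind Stopping Rules}

We first identify the constants $c_q$ through a moment problem. We then treat the two sides of the threshold and turn to recovery.

\subsection{A Moment Condition}

Fix a set $T$ of $k$ blocks. The spectral measure of $W_T$ in the direction of noise is close to $\mu_\alpha$, with $\alpha=kd/m$. In the direction of a signal $D_Tx_T$ it has no atom at $0$, so it lives near $I_\alpha$. The next lemma tells us when $q$ moments must detect this difference.

\begin{lemma}\label{lem:moment}
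Let $q\ge1$ and $0<\alpha<1$, and consider the nonzero polynomials of degree at most $q$ that are nonnegative on $I_\alpha$. If $1/\alpha<c_q$, all of them have positive integral against $\mu_\alpha$. If $1/\alpha>c_q$, one of them has negative integral.
\end{lemma}

\begin{proof}
See \ref{app:moment}.
\end{proof}

\subsection{Blind Stopping above the Threshold}

We use the statistic of \cite{LXWT} with the following threshold:
\begin{equation}\label{eq:rule1}
\text{stop if }\ \|D^T\bar y\|_{2,\infty}\le\kappa,\qquad \kappa=\frac{\sqrt d+\sqrt{2L+2\log L}}{\sqrt m}.
\end{equation}

We define the higher-order rule at a general stage of BOLS. Let $S$ be the selected set, $|S|\le k$, and let $r\in V_S$ be a nonzero residual. Put $m_S=m-d|S|$ and $A_i=\sqrt{m/m_S}\,P_S^\perp D[i]$. Given $D_S$, the $A_i$ with $i\notin S$ are independent Gaussian blocks in $V_S$, with entry variance $1/m_S$.

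A \emph{word} is a sequence $w=(i_1,\dots,i_j)$ of indices outside $S$, with $1\le j\le q$ and repetitions allowed. Set
\[
M_w=A_{i_1}A_{i_1}^T\cdots A_{i_j}A_{i_j}^T,\qquad \Delta_w(r)=\bar r^TM_w\bar r-\frac{\tr M_w}{m_S}.
\]
The word is \emph{flagged} if
\begin{equation}\label{eq:flag}
|\Delta_w(r)|>\tau\|M_w\|,\qquad \tau=\frac{16\sqrt{qdL}}{m_S}.
\end{equation}
The \emph{rule of order $q$} stops if no word is flagged. It uses neither $k$ nor the noise level. It takes one round of width $q$ and $N^{q+o(1)}$ operations.

\begin{lemma}\label{lem:cert}
In regime $q\ge1$ the following hold.
\begin{itemize}
\item[(a)] Fix $S$, $D_S$, $r$ and $w$. Over the remaining blocks,
\[
\Pr\{|\Delta_w(r)|>\tau\|M_w\|/2\}\le3N^{-2q-1}.
\]
\item[(b)] If $c>c_q$, there is a constant $\eta_0\in(0,1)$ such that whp the following holds for all $S\subsetneq T$ with $|T|=k$ and all nonzero $r\in V_S$. If no word with all its letters in $T\setminus S$ is flagged, then $\|P_T^\perp r\|\ge\eta_0\|r\|$.
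\end{itemize}
\end{lemma}

\begin{proof}
See \ref{app:cert}.
\end{proof}

\begin{theorem}\label{thm:stop}
Rule \eqref{eq:rule1} is reliable in regime $0$ if $c>2e$, and in every regime $q\ge1$ if $c>4$. The rule of order $q$, applied with $S=\emptyset$ and $r=y$, is reliable in regime $q\ge1$ if $c>c_q$.
\end{theorem}

\begin{proof}
Under $\QQ$, each $\sqrt m\,D[i]^T\bar y$ is a standard Gaussian vector in $\mathbb R^d$. Hence \eqref{eq:rule1} fails to stop with probability at most $Ne^{-L-\log L}=1/L$.

Let $\sigma_*$ be the least singular value among all $D_T$ with $|T|=k$. If $\|\epsilon\|<\eta\|Dx\|$, then
\[
(1-\eta)\|Dx\|^2\le\langle x,D^Ty\rangle\le\sqrt k\,\sigma_*^{-1}\|Dx\|\,\|D^Ty\|_{2,\infty}.
\]
The statistic is therefore at least $\frac{1-\eta}{1+\eta}\sigma_*/\sqrt k$. It suffices to show that whp $\sigma_*$ exceeds $\lim\kappa\sqrt k$ by a constant.

In regime $q\ge1$ we have $\kappa\sqrt k\to c^{-1/2}$. Since $N^k=e^{o(m)}$, (F1) gives $\sigma_*\ge1-c^{-1/2}-o(1)$ whp, which is enough for $c>4$.

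In regime $0$ we have $\kappa\sqrt k\to\sqrt{2/c}$. Put $\phi(t)=t-1-\log t$. For a fixed unit vector $v$, Chernoff's bound gives
\[
\Pr\{\|Dv\|^2\le1/e\}\le e^{-m\phi(1/e)/2}=e^{-m/(2e)}.
\]
At any fixed resolution, the block $k$-sparse unit vectors have a net, chosen support by support, of size $N^kC^{kd}=e^{(1+o(1))kL}$. Also $\max_T\|D_T\|\le C$ whp by (F1). For $c>2e$, a union bound thus gives $\sigma_*\ge e^{-1/2}-o(1)$, which is enough.

For the rule of order $q$, Lemma~\ref{lem:cert}(a) and a union bound over at most $2N^q$ words show that it stops whp on noise. Suppose $x$ is supported in $T$ and $\|\epsilon\|<\eta_0\|Dx\|/2$. Then $\|P_T^\perp y\|\le\|\epsilon\|<\eta_0\|y\|$, and Lemma~\ref{lem:cert}(b) provides a flagged word.
\end{proof}

\begin{remark}
Rule \eqref{eq:rule1} fails for $c<4$ in every regime $q\ge1$. Fix $T$ and take for $y$ the left singular vector of $D_T$ with the least singular value. The right singular vector is uniformly distributed, so each occupied block has correlation $(1-c^{-1/2}+o(1))/\sqrt k<\kappa$. The other blocks are independent of $y$. Hence the rule stops at once.
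\end{remark}

\subsection{Invisible Spectra below the Threshold}

A \emph{planted model} is given by a random triple $(G,v,\epsilon)$, where $G$ has $k$ blocks. We draw an independent uniform $k$-set $T$ and put $D_T=G$ and $x_T=v$. Outside $T$, the blocks are independent Gaussian and $x=0$. Thus $y=Gv+\epsilon$.

For a set $F$ of blocks of $G$, let $\Lambda_F$ be the density of the law of $(G_F,y)$ relative to its law under $\QQ$. Invisibility reduces to a tail bound on these densities.

\begin{lemma}\label{lem:local}
Let $R\le k$. Suppose that in a planted model $\bar y$ is uniform on the sphere and that, for some $\sigma$ and a constant $\delta>0$, the densities $\Lambda_F$ exist and satisfy
\begin{equation}\label{eq:local}
\Pr\{\Lambda_F>N^{(1-\delta)s}\}\le k^{-2s}\qquad\text{whenever }1\le s=|F|\le R.
\end{equation}
Then the model, conditioned on an event of probability $1-o(1)$, is invisible at width $R$.
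\end{lemma}

\begin{proof}
See \ref{app:local}.
\end{proof}

For short blocks we plant a set of columns with an unusually short sum. A typical Gaussian matrix already contains such sets, and the planting leaves its law essentially unchanged.

\begin{lemma}\label{lem:short}
In regime $0$, let $c<2e$ and let $R$ be admissible. There is a planted model with $\epsilon=0$ that satisfies the hypotheses of Lemma~\ref{lem:local}, and in which the law of $D$ is within $o(1)$ of the Gaussian law in total variation.
\end{lemma}

\begin{proof}
See \ref{app:short}.
\end{proof}

For long blocks we keep the matrix exactly Gaussian and shape the signal. We take $Dx=h(W_T)\xi$, where $\xi$ is white noise and $h$ is a polynomial with $h(0)=0$. Lemma~\ref{lem:moment} lets us choose $h$ so that $h^2\mu_\alpha$ and $\mu_\alpha$ share their moments up to order $q$. Given $s$ occupied blocks, the signal then turns out to be within squared distance about $m(s/k)^{q+1}$ of white noise. For admissible widths this is $o(sL)$, too little to single out these blocks among $N$.

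\begin{lemma}\label{lem:long}
In regime $q\ge1$, let $c<c_q$, let $R$ be admissible, and fix $\eta>0$. There is a planted model that satisfies the hypotheses of Lemma~\ref{lem:local}, in which $D$ is exactly Gaussian and $\|\epsilon\|<\eta\|Dx\|$ whp.
\end{lemma}

\begin{proof}
See \ref{app:long}.
\end{proof}

\begin{theorem}\label{thm:converse}
In regime $q\ge0$, let $c<c_q$, let $R$ be admissible, and fix $\eta>0$. There is a law of $(D,x,\epsilon)$, invisible at width $R$, under which $x$ is block $k$-sparse, $\|\epsilon\|<\eta\|Dx\|$ whp, and $D$ is Gaussian up to $o(1)$ in total variation. In regime $0$ it has $\epsilon=0$. Under this law, the output of every pursuit decoder of width $R$ satisfies
\[
\|\hat x-x\|\ge\|x\|/\sqrt2\qquad\text{whp}.
\]
Consequently, no pursuit algorithm of admissible width is a reliable blind rule or a stable decoder.
\end{theorem}

\begin{proof}
The law is supplied by Lemmas~\ref{lem:local}--\ref{lem:long}. Given a decoder, add $k$ rounds that reveal the $k$ blocks on which $\hat x$ is largest. By property (a), whp none of them is occupied. With $T$ the support of $x$, it follows that
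\[
\|\hat x-x\|^2\ge\|\hat x_T\|^2+\|\hat x_T-x_T\|^2\ge\|x\|^2/2.
\]
On the other hand, $\|\epsilon\|\le C\eta\|x\|$ whp. For small $\eta$ this contradicts stability, because an event that holds whp for Gaussian $D$ also holds whp under our law. In the same way, for small $\eta$ a reliable rule would continue whp under our law and stop whp under $\QQ$. This contradicts property (b).
\end{proof}

\begin{remark}
The barrier is not information-theoretic. In regime $q\ge1$, (F2) and a union bound show that noise whp has $\|P_T^\perp\bar y\|^2\ge1-1/c-o(1)$ for all $k$-sets $T$. Exhaustive search is therefore reliable for every $c>1$. Randomizing a pursuit algorithm does not help, since the hard law does not depend on the algorithm.
\end{remark}

\subsection{Blind Recovery Algorithms}

The convex counterpart of \eqref{eq:rule1} is the group square-root Lasso \cite{BLS},
\begin{equation}\label{eq:lasso}
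\hat x\in\arg\min_z\ \|y-Dz\|+\kappa\|z\|_{2,1}.
\end{equation}
Its residual, if nonzero, satisfies the stopping condition in \eqref{eq:rule1}. To go below $4kd$, we let the rule of order $q$ both stop the iteration and propose the next block. Algorithm~\ref{alg} needs no noise information, and it uses $k$ only as an upper bound on the sparsity.

\begin{algorithm}
\caption{Blind branching orthogonal least squares}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $D$, $y$, the order $q$ and a sparsity bound $k$
\STATE Start with a queue containing $S=\emptyset$
\WHILE{the queue is not empty}
\STATE Remove a set $S$, mark it visited, and compute $r=P_S^\perp y$
\IF{$|S|<k$ and $r\ne0$}
\STATE Greedily choose a maximal family of flagged words, no two of which share a letter
\STATE Add $S\cup\{i\}$ to the queue for each letter $i$ of this family
\ENDIF
\ENDWHILE
\RETURN the least squares fit $\hat x$ on the visited set with the smallest residual
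\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:decode}
Consider regime $q\ge1$.
\begin{itemize}
\item[(a)] If $c>4$, the decoder \eqref{eq:lasso} is stable.
\item[(b)] If $c>c_q$, then whp the following holds for every $y\in\mathbb R^m$. Algorithm~\ref{alg} uses $k^{O(k)}$ rounds of width $q$ and $k^{O(k)}N^{q+o(1)}$ operations, and its block $k$-sparse output satisfies
\[
\|y-D\hat x\|\le C\min_{|T|=k}\|P_T^\perp y\|.
\]
If also $c>2$, it is stable.
\end{itemize}
\end{theorem}

\begin{proof}
See \ref{app:decode}.
\end{proof}

\begin{remark}
Part (a) is included for completeness. Its constant is that of \cite{Stojnic}, and noise-blind decoders of this form are studied in \cite{BLS,PJ}. For $c<2$ no decoder is stable, since any $2kd$ columns are dependent. Hence, when $k\log k\ll L$, Theorems~\ref{thm:converse} and~\ref{thm:decode}(b) show that the threshold for stable recovery by pursuit is exactly $\max\{2,c_q\}$, and that it is attained in polynomial time.
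\end{remark}

\section{Comparison with Existing Results}

Table~\ref{tab} collects the thresholds. The recovery bound in its first row is that of \cite[Theorems 1.5 and 1.6]{DT}. It states that if $N/m\to\infty$ and $\log N=o(m)$, basis pursuit whp recovers all $k$-sparse vectors from noiseless data once $m$ exceeds $2ek\log(N/m)$ by a fixed factor greater than one. Our hard instance in this regime is also noiseless.

\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}
\toprule
Block length & Unit of $m$ & Convex \cite{DT,Stojnic} & Stopping & Recovery\\
\midrule
$d=1$ & $kL$ & $2e$ & $2e$ & $2e$\\
$L\ll d\ll kL$ & $kd$ & $4$ & $4$ & $4$\\
$kL\ll d\ll k^2L$ & $kd$ & $4$ & $3$ & $3^*$\\
$k^2L\ll d\ll k^3L$ & $kd$ & $4$ & $9/4$ & $9/4^*$\\
$k^3L\ll d\ll k^4L$ & $kd$ & $4$ & $2$ & $2^*$\\
Regime $q\ge5$ & $kd$ & $4$ & $c_q<2$ & $2^*$\\
\bottomrule
\end{tabular}
\caption{Known sufficient rates for convex decoding, and thresholds for pursuit algorithms. For starred entries, the lower bound holds for all $k=N^{o(1)}$, and a matching polynomial-time pursuit decoder is obtained for $k\log k\ll L$.}\label{tab}
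\end{table}

The converse covers pursuit algorithms and statistics of low coordinate degree. It is not a lower bound for all polynomial-time algorithms. It concerns guarantees that hold for all spectra at once, and its hard spectra depend on the matrix. It does not apply to spectra drawn independently of $D$, or to specially designed matrices.

\section{Conclusion}

For pursuit algorithms on Gaussian matrices, the cost of blind sensing is set by the number of spectral moments that a few blocks can reveal. Each additional factor $k$ in the block length exposes one more moment and lowers the threshold by one step. The $\ell_{2,\infty}$ statistic and convex decoding are optimal on the first step, and higher-order rules approach the information rate as the blocks grow. It remains open to treat the boundaries $d\asymp k^q\log N$ and linear sparsity, and to decode below $4kd$ in polynomial time for larger $k$.

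\appendix

\section{Proof of Lemma~\ref{lem:moment}}\label{app:moment}

Put $\beta=\alpha^{-1/2}$ and $z=\beta(1+\alpha-\lambda)$. This maps $I_\alpha$ onto $[-2,2]$ and the atom to $\beta+1/\beta>2$. By \eqref{eq:Q}, the orthonormal polynomials $\psi_j=(-\beta)^jQ_j$ satisfy
\begin{equation}\label{eq:jac}
z\psi_0=\beta\psi_0+\psi_1,\qquad z\psi_j=\psi_{j-1}+\psi_{j+1}\quad(j\ge1).
\end{equation}
By the Markov--Luk\'acs theorem \cite[Section 1.21]{Szego}, the polynomials of degree at most $q$ that are nonnegative on $[-2,2]$ are
\[
(2+z)A^2+(2-z)B^2\quad(q=2p-1),\qquad A^2+(4-z^2)B^2\quad(q=2p),
\]
with $\deg A\le\lfloor q/2\rfloor$ and $\deg B\le p-1$. The term with $A$ has positive integral unless $A=0$. Write $B=\sum_jb_j\psi_j$, where $b_j=0$ for $j\ge p$.

For odd $q$, \eqref{eq:jac} gives
\[
\int(2-z)B^2\,d\mu_\alpha=\sum_{j\ge0}(b_j-b_{j+1})^2+(1-\beta)b_0^2.
\]
Given $b_0$, the sum is least when $b_j$ decreases linearly to $b_p=0$. The minimum of the form is $(1+1/p-\beta)b_0^2$, which changes sign at $\beta^2=c_{2p-1}$.

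For even $q$, \eqref{eq:jac} gives
\begin{align*}
\int(4-z^2)B^2\,d\mu_\alpha&=4\sum_{j\ge0}b_j^2-(\beta b_0+b_1)^2-\sum_{j\ge0}(b_j+b_{j+2})^2\\
&=\sum_{j\ge0}(b_j-b_{j+2})^2+(2-\beta^2)b_0^2+b_1^2-2\beta b_0b_1.
\end{align*}
Let $p_0=\lceil p/2\rceil$ and $p_1=\lfloor p/2\rfloor$. The even and odd parts of the last sum have minima $b_0^2/p_0$ and $b_1^2/p_1$. If $p_1=0$, then $b_1=0$ and the odd part is absent. Minimizing over $b_1$ leaves
\[
\Big(\frac{2p_0+1}{p_0}-\beta^2\,\frac{2p_1+1}{p_1+1}\Big)b_0^2.
\]
For either parity of $p$, this changes sign at $\beta^2=1+2/p=c_{2p}$.

Both forms are positive on nonzero vectors with $b_0=0$. They are therefore positive definite for $\beta^2<c_q$, and take a negative value for $\beta^2>c_q$. \qed

\section{Proof of Lemma~\ref{lem:cert}}\label{app:cert}

Throughout, $m_S\ge m-kd\ge m/C$.

(a) By rotation invariance, we may replace $r$ by an independent standard Gaussian vector $g$ in $V_S$ and condition on the blocks. The matrix $M=M_w-(\tr M_w/m_S)I$ on $V_S$ has trace zero. Since $M_w$ has rank at most $d$, we have $\|M\|_F\le\sqrt d\,\|M_w\|$ and $\|M\|\le2\|M_w\|$.

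Apply (F2) with $t=(2q+1)L$. Also, $\|g\|^2\ge m_S/2$ except with probability $e^{-m_S/16}\le N^{-2q-1}$. Outside probability $3N^{-2q-1}$ we obtain
\[
|\Delta_w(g)|=\frac{|g^TMg|}{\|g\|^2}\le\frac{4\sqrt{3qdL}+24qL}{m_S}\|M_w\|\le\frac\tau2\|M_w\|,
\]
because $d\gg L$.

(b) Fix $\alpha_0\in(1/c,1/c_q)$. For each $\alpha\in[0,\alpha_0]$ there is a polynomial of degree at most $q$ that is strictly positive on $I_\alpha$ and has negative integral against $\mu_\alpha$. For $\alpha>0$, add a small constant to the polynomial of Lemma~\ref{lem:moment}. For $\alpha=0$, where $\mu_0$ is the point mass at $0$, take $\lambda-1/2$.

By compactness, there are a finite family of polynomials and a constant $\omega>0$ with the following property. For every $\alpha\in[0,\alpha_0]$, some member $f$ is nonnegative within distance $\omega$ of $I_\alpha$ and has $\int f\,d\mu_\alpha\le-3\omega$.

Fix $S\subsetneq T$. Let $W=\sum_{i\in T\setminus S}A_iA_i^T$, acting on $V_S$, and let
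\[
\alpha=d(k-|S|)/m_S\le kd/m\le\alpha_0.
\]
Take the corresponding $f$. Except with probability $Ce^{-m/C}$, the nonzero eigenvalues of $W$ are within $\omega$ of $I_\alpha$, we have $\|W\|\le9$, and
\begin{equation}\label{eq:trace}
\tr f(W)/m_S\le-2\omega.
\end{equation}
The first two claims follow from (F1). For \eqref{eq:trace}, make $f$ constant beyond $9$. The normalized trace is then an $O(1/m)$-Lipschitz function of the standardized entries, and its mean is $\int f\,d\mu_\alpha+o(1)$ by (F3). There are at most $(2N)^k=e^{o(m)}$ pairs $(S,T)$, so whp these claims hold for all of them.

If $q\ge2$, we also need $\|A_i^TA_j\|\le C/\sqrt k$ for distinct $i,j\in T\setminus S$. The projection of $A_j$ onto the span of $A_i$ is a $d\times d$ Gaussian matrix. Its norm is at most $3\sqrt{d/m_S}$ except with probability $2e^{-d/2}$. Since $d\gg kL$, a union bound over $S,i,j$ proves the claim.

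Now suppose that no word in $T\setminus S$ is flagged. For $1\le j\le q$, the matrix $W^j$ is the sum of $M_w$ over such words of length $j$. Also,
\[
\|M_w\|\le\|A_{i_1}\|\,\|A_{i_j}\|\prod_{l<j}\|A_{i_l}^TA_{i_{l+1}}\|.
\]
Summing over the letters one at a time gives
\[
\Big|\bar r^TW^j\bar r-\frac{\tr W^j}{m_S}\Big|\le C\tau k(1+\sqrt k)^{j-1}\le C\sqrt{k^{j-1}L/d}=o(1).
\]
With \eqref{eq:trace}, this yields $\bar r^Tf(W)\bar r\le-\omega$. The kernel of $W$ in $V_S$ is $V_T$, and $f$ is nonnegative at the other eigenvalues. Hence $|f(0)|\,\|P_T^\perp\bar r\|^2\ge\omega$. Since the family is finite, this gives $\eta_0$. \qed

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

Let $\mathcal G$ be the event that none of the densities in \eqref{eq:local} exceeds its bound. Then $\Pr(\mathcal G^c)\le\sum_{s\ge1}k^{-s}=o(1)$. The event $\mathcal G$ depends only on $(G,y)$. Fix $T$ and $F\subseteq T$ with $1\le|F|=s\le R$. Every nonnegative function $\Psi$ of $(y,D_F,D_{T^c})$ satisfies
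\begin{equation}\label{eq:dom}
\E[\mathbf 1_{\mathcal G}\Psi\mid T]\le N^{(1-\delta)s}\,\E_\QQ\Psi.
\end{equation}
We verify Definition~\ref{def:inv} for the model conditioned on $\mathcal G$.

(a) Let the algorithm use $U$ rounds. For a set $T'$, the \emph{run without $T'$} is the run in which sets meeting $T'$ are excluded from every maximization.

Suppose some answer meets $T$, and let $F$ be the intersection of the first such answer with $T$. Put $T'=T\setminus F$. All answers up to and including this one avoid $T'$, so they are also the answers of the run without $T'$. That run therefore has an answer containing $F$. Call this last event $\mathcal E(T',F)$. It depends only on $(y,D_F,D_{T^c})$, so \eqref{eq:dom} applies to it.

For fixed $T'$, the answers of one run contain at most $UR^s$ sets of size $s$. Hence
\[
\sum_{|F|=s}\QQ(\mathcal E(T',F))\le UR^s.
\]
Summing over $T'$ and $s$, the probability that $\mathcal G$ holds and a block of $T$ is revealed is at most
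\[
\sum_{s=1}^R\frac{\binom N{k-s}}{\binom Nk}\,N^{(1-\delta)s}\,UR^s\le U\sum_{s\ge1}(2k^2N^{-\delta})^s=o(1).
\]

(b) Under $\QQ$, draw an independent uniform $k$-set $T$. The run without $T$ depends only on $(T,D_{T^c},\bar y)$, which has the same law in both models. In the planted model this run agrees whp with the true run, by (a). Under $\QQ$ they agree except with probability $URk/N=o(1)$. Conditioning on $\mathcal G$ changes probabilities by $o(1)$.

(c) Assume $\E_\QQ\Phi=0$, and let $\|\cdot\|_\QQ$ be the norm of $L^2(\QQ)$. The Hoeffding decomposition in the blocks, conditional on $\bar y$, writes $\Phi=\sum_{|F|\le R}\Phi_F$. The terms are orthogonal, $\Phi_F$ depends on $(\bar y,D_F)$, and it has mean zero in each block of $F$ separately.

If $F\not\subseteq T$, integrating over a block of $F\setminus T$ gives $\E[\mathbf 1_{\mathcal G}\Phi_F\mid T]=0$. For $|F|=s\ge1$, Cauchy--Schwarz and \eqref{eq:dom} therefore give
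\[
|\E[\mathbf 1_{\mathcal G}\Phi_F]|\le(k/N)^sN^{(1-\delta)s/2}\|\Phi_F\|_\QQ.
\]
Since $\bar y$ is uniform, $\Phi_\emptyset$ has mean zero in the planted model. Thus $|\E[\mathbf 1_{\mathcal G}\Phi_\emptyset]|\le\Pr(\mathcal G^c)^{1/2}\|\Phi_\emptyset\|_\QQ$. There are at most $N^s$ sets of size $s$, so
\[
|\E[\mathbf 1_{\mathcal G}\Phi]|^2\le\Big(\Pr(\mathcal G^c)+\sum_{s\ge1}(k^2N^{-\delta})^s\Big)\|\Phi\|_\QQ^2=o(1)\|\Phi\|_\QQ^2.
\]
Dividing by $\Pr(\mathcal G)^2$ completes the proof. \qed

\section{Proof of Lemma~\ref{lem:short}}\label{app:short}

Let $u\in\mathbb R^{kd}$ have the entry $1/\sqrt k$ in the first position of each block and zeros elsewhere. Let the rows of $\sqrt m\,G$ be independent with law $\mathcal N(0,I-(1-1/e)uu^T)$. Put $v=\sqrt{em}\,u$ and $\epsilon=0$. Then $y\sim\mathcal N(0,I)$, and we take $\sigma=1$.

Let $|F|=s$ and $\theta=s/k$. Let $u_F$ be the normalized restriction of $u$ to $F$, and put $z=\sqrt m\,G_Fu_F$. The components of the rows of $G_F$ orthogonal to $u_F$ have their usual law and are independent of $(z,y)$. The $m$ pairs $(z_i,y_i)$ are independent centered Gaussian vectors with covariance
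\[
\Gamma=\begin{pmatrix}1-(1-1/e)\theta&\sqrt{\theta/e}\\ \sqrt{\theta/e}&1\end{pmatrix},\qquad \det\Gamma=1-\theta,\qquad\|\Gamma-I\|_F^2\le2\theta.
\]
Hence, for independent standard Gaussian vectors $g_i$,
\begin{equation}\label{eq:llr}
\log\Lambda_F=\frac12\sum_{i=1}^m\big(g_i^T(\Gamma-I)g_i-\log\det\Gamma\big).
\end{equation}
For $s\le R\ll k$, the mean is
\[
\frac m2\big(-(1-1/e)\theta-\log(1-\theta)\big)=\frac m2\Big(\frac\theta e+O(\theta^2)\Big)=\Big(\frac c{2e}+o(1)\Big)sL.
\]
By (F2) with $t=3s\log k$, the deviation from the mean is $O(\sqrt{m\theta t}+t)=o(sL)$, except with probability $2k^{-3s}$. This proves \eqref{eq:local} for any $\delta\in(0,1-c/(2e))$.

It remains to compare the law of $D$ with the Gaussian law. The density of $G_F$ alone is given by \eqref{eq:llr} with the scalar $\Gamma=1-(1-1/e)\theta$. By convexity of $\phi(t)=t-1-\log t$, the mean of its logarithm is
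\[
\frac m2\phi\big(1-(1-1/e)\theta\big)\le\frac{m\theta}2\phi(1/e)=\frac{m\theta}{2e}.
\]
The deviation bound is unchanged, so these densities satisfy \eqref{eq:local} for \emph{all} $s\le k$.

Now repeat part (c) of \ref{app:local} without $y$, for an arbitrary function $\Phi(D)$ with values in $[0,1]$. Terms with $|F|>k$ contribute nothing, since $F\not\subseteq T$. The expectations of $\Phi$ in the two models thus differ by $o(1)$, uniformly in $\Phi$. This is the claim about total variation. \qed

\section{Proof of Lemma~\ref{lem:long}}\label{app:long}

The proof has four steps: we choose the polynomial $h$, compute the covariance of the signal given a few blocks, couple the signal with white noise, and deduce \eqref{eq:local}. Put $\alpha=kd/m$ and $\alpha_*=1/c$.

\medskip\noindent\emph{Step 1: the model.} We claim that there are polynomials $h$, of bounded degree $J$ and with bounded coefficients, such that
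\begin{equation}\label{eq:match}
h(0)=0,\qquad\int\lambda^j(h^2-1)\,d\mu_\alpha=0\quad(0\le j\le q).
\end{equation}

Let $I=I_{\alpha_*}$. By Lemma~\ref{lem:moment} and compactness, for some $\omega>0$ the functional
\[
f\mapsto\int f\,d\mu_{\alpha_*}-\omega\int_If\,d\lambda
\]
is nonnegative on the polynomials of degree at most $q$ that are nonnegative on $I$. By the Riesz extension and representation theorems, it is given by a positive measure on $I$. So there is a measure $\nu\ge\omega\,d\lambda$ on $I$ with the same moments as $\mu_{\alpha_*}$ up to order $q$.

The density of $\mu_{\alpha_*}$ is positive inside $I$, and $0\notin I$. By the Weierstrass theorem, there are polynomials $h_l$ with $h_l(0)=0$ and $h_l^2\mu_{\alpha_*}\to\nu$ weakly. Consider the equations
\[
\int\lambda^j(1+\pi)^2\,d\rho=b_j\qquad(0\le j\le q)
\]
in an unknown polynomial $\pi$ of degree at most $q$. Their parameters are the $b_j$ and the moments of $\rho$ up to order $3q$. When $\rho=\nu$ and the $b_j$ are the moments of $\mu_{\alpha_*}$, the polynomial $\pi=0$ is a solution. The Jacobian there is twice the Hankel matrix of $\nu$, which is positive definite.

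Fix a large $l$. For all $\alpha$ near $\alpha_*$, the implicit function theorem gives a bounded solution $\pi$ when $\rho=h_l^2\mu_\alpha$ and the $b_j$ are the moments of $\mu_\alpha$. Then $h=(1+\pi)h_l$ satisfies \eqref{eq:match}.

Write $h(\lambda)=\lambda\tilde h(\lambda)$. Let $G$ be Gaussian, let $W=GG^T$, and let $\xi,\zeta$ be independent standard Gaussian vectors in $\mathbb R^m$. With $\eta_1=\eta/2$, define
\[
v=G^T\tilde h(W)\xi,\qquad\epsilon=\eta_1\zeta,\qquad y=h(W)\xi+\eta_1\zeta.
\]
By rotation invariance, $\bar y$ is uniform. We take $\sigma^2=1+\eta_1^2$.

\medskip\noindent\emph{Step 2: the conditional covariance.} Let $0\le|F|=s\le R$ and $\Sigma=\E[h(W)^2\mid G_F]$. We claim that, except with probability $3e^{-m/2}$,
\begin{equation}\label{eq:cov}
\|G_F\|\le3,\qquad\|\Sigma-I\|_F^2\le C\big(1+m(s/k)^{q+1}\big).
\end{equation}

By \eqref{eq:match}, $f=h^2-1$ equals $\sum_{q<j\le2J}a_jQ_j$ with bounded $a_j$. Take two $k$-sets $T,T'$ of Gaussian blocks with $|T\cap T'|=s$. Given their common blocks, $W_T$ and $W_{T'}$ are independent and identically distributed. Therefore
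\[
\E\|\Sigma-I\|_F^2=\E\tr\big(f(W_T)f(W_{T'})\big).
\]

To evaluate this, use the full Fock space over $\mathbb R^N$ with inner product $\frac dm\sum_iu_iu_i'$ and vacuum vector $\Omega$. Let $X_S$ be the sum of the scalar $d|S|/m$ and the creation, annihilation and gauge operators of the indicator $1_S$. These operators are self-adjoint, and the noncrossing sum in (F3) equals $\langle\Omega,X_{S_1}\cdots X_{S_p}\Omega\rangle$ \cite[Lecture 13]{NS}. We have $X_T\Omega=\alpha\Omega+1_T$, and for $j\ge1$,
\[
X_T1_T^{\otimes j}=1_T^{\otimes(j+1)}+(1+\alpha)1_T^{\otimes j}+\alpha1_T^{\otimes(j-1)}.
\]
Comparison with \eqref{eq:Q} shows that $Q_j(X_T)\Omega=1_T^{\otimes j}$. Tensors of different lengths are orthogonal, and $\langle1_T,1_{T'}\rangle=sd/m\le s/k$. Hence
\[
\E\|\Sigma-I\|_F^2=m\sum_{j>q}a_j^2(sd/m)^j+O(1)\le C\big(1+m(s/k)^{q+1}\big).
\]

By Markov's inequality and (F1), the set of $G_F$ satisfying \eqref{eq:cov} has probability at least $1/2$, for a suitable constant. By isoperimetry and (F1), except with probability $3e^{-m/2}$, the matrix $G_F$ is within Frobenius distance $1$ of this set and has $\|G_F\|\le3$. On $\{\|G_F\|\le3\}$ the map $G_F\mapsto\Sigma$ is $C$-Lipschitz in the Frobenius norm, because the spectral norm of the rest of $G$ has bounded moments. Enlarging the constant proves the claim.

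\medskip\noindent\emph{Step 3: the coupling.} Fix $G_F$ with $\|G_F\|\le3$. We claim that $Y=h(W)\xi$ can be coupled with $\gamma\sim\mathcal N(0,I)$ so that
\begin{equation}\label{eq:couple}
\Pr\big\{\|Y-\gamma\|>\|\Sigma-I\|_F+C\sqrt t\big\}\le Ce^{-t}\qquad(1\le t\le m/C).
\end{equation}

Write $W=A+H_0$, where $A=G_FG_F^T$ is fixed. The matrix $H_0$ is Wishart with $K=(k-s)d\ge m/C$ degrees of freedom and scale $1/m$. We generate it together with the Lanczos vectors $u_0,\dots,u_J$ of $W$, starting from $u_0=\bar\xi$.

Let $\gamma_0=\xi,\gamma_1,\dots,\gamma_J$ be standard Gaussian vectors, and let $\chi_j$ have the chi distribution with $K-j$ degrees of freedom, all independent. Let $\Pi_j$ project onto $\{u_0,\dots,u_j\}^\perp$. Suppose that, given the past, $H_j$ is Wishart with $K-j$ degrees of freedom on $\{u_0,\dots,u_{j-1}\}^\perp$. Rotate the columns of its Gaussian factor so that only the first has a component along $u_j$. This gives Bartlett's decomposition
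\[
H_j=b_jb_j^T+H_{j+1},\qquad b_j=\frac{\chi_ju_j+\Pi_j\gamma_{j+1}}{\sqrt m}.
\]
Here $H_{j+1}$ is conditionally independent of $b_j$ and is Wishart, with one degree of freedom fewer, on the range of $\Pi_j$. We continue with
\begin{equation}\label{eq:lanczos}
Wu_j=Au_j+\sum_{i\le j}\langle b_i,u_j\rangle b_i,\qquad u_{j+1}=\frac{\Pi_jWu_j}{\|\Pi_jWu_j\|}.
\end{equation}

Call a random scalar or vector \emph{negligible} if its norm exceeds $C\sqrt{t/m}$ with probability at most $Ce^{-t}$, for all $1\le t\le m/C$. Call a scalar \emph{tame} if it is a bounded deterministic number, its center, plus a negligible term. Call a vector \emph{tame at level $j$} if it equals
\[
m^{-1/2}\sum_{i\le j}B_i\gamma_i+\text{a negligible vector},
\]
where the matrices $B_i$ are deterministic and have bounded norm.

Tameness is preserved by sums, by multiplication by $A$, and by multiplication by a tame scalar. The last operation multiplies each $B_i$ by the center of the scalar. By (F2), the inner product of two tame vectors is tame, with center $m^{-1}\sum_i\tr(B_i^TB_i')$. If the center of a tame scalar is at least a positive constant, its powers $\pm1/2$ are tame. In particular, $u_0$ is tame at level $0$, and $\chi_j/\sqrt m$ is tame with center $\sqrt{K/m}$.

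Suppose $u_0,\dots,u_j$ and $b_0,\dots,b_{j-1}$ are tame at level $j$. Expanding $\Pi_j=I-\sum_{i\le j}u_iu_i^T$ shows that $b_j$ is tame at level $j+1$, with $B_{j+1}=I$. Since $\langle b_j,u_j\rangle=\chi_j/\sqrt m$, \eqref{eq:lanczos} shows that $Wu_j$ and $\Pi_jWu_j$ are tame at level $j+1$, with $B_{j+1}=\sqrt{K/m}\,I$. The center of $\|\Pi_jWu_j\|^2$ is thus at least $K/m$, and $u_{j+1}$ is tame at level $j+1$. This completes the induction.

We have $Wu_j=\sum_{i\le j+1}\langle u_i,Wu_j\rangle u_i$ with tame coefficients. So $h(W)u_0$ is a combination of $u_0,\dots,u_J$ with tame coefficients, and $Y/\sqrt m$ is tame. In other words, $Y=Z+Z'$, where $Z\sim\mathcal N(0,\Sigma')$ with $\|\Sigma'\|\le C$, and
\[
\Pr\{\|Z'\|>C\sqrt t\}\le Ce^{-t}\qquad(1\le t\le m/C).
\]
The fourth moments of $\|Y\|$ and $\|Z\|$ are at most $Cm^2$. Integrating the tail bound, and using Cauchy--Schwarz beyond its range, gives $\E\|Z'\|^2\le C$.

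For $\|M\|_F=1$ we have $\E\|MZ\|^2\le\|\Sigma'\|$, so $|\E\langle MZ,Z'\rangle|\le C$. Thus $\|\E Z'Z^T\|_F\le C$. Since $\E YY^T=\Sigma$, we conclude that $\|\Sigma-\Sigma'\|_F\le C$.

Finally, write $Z=(\Sigma')^{1/2}\gamma$ with $\gamma$ standard Gaussian. By Gaussian concentration, outside probability $e^{-t}$,
\[
\|Z-\gamma\|\le\|(\Sigma')^{1/2}-I\|_F+C\sqrt t\le\|\Sigma'-I\|_F+C\sqrt t.
\]
This proves \eqref{eq:couple}.

\medskip\noindent\emph{Step 4: the density bound.} For $F=\emptyset$, \eqref{eq:cov} and \eqref{eq:couple} give $\|Dx\|=(1+o(1))\sqrt m$ whp. Hence $\|\epsilon\|<\eta\|Dx\|$ whp.

Now let $1\le s\le R$ and $t=3s\log k=o(m)$, and fix $G_F$ satisfying \eqref{eq:cov}. Except with probability $Ck^{-3s}$ we have $\|Y-\gamma\|\le\varrho$, where
\[
\varrho^2=C\big(s\log k+sd(s/k)^q\big)=o(sL),
\]
uniformly in $s$, because $R$ is admissible.

For vectors $a,a'$ and a measurable set $\mathcal B$, Cauchy--Schwarz applied to the Gaussian likelihood ratio gives
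\[
\Pr\{a+\eta_1\zeta\in\mathcal B\}\le e^{\|a-a'\|^2/(2\eta_1^2)}\Pr\{a'+\eta_1\zeta\in\mathcal B\}^{1/2}.
\]
Apply this with $a=Y$ and $a'=\gamma$, taking $\zeta$ independent of the coupling. Given $G_F$, the vector $\gamma+\eta_1\zeta$ has law $\mathcal N(0,\sigma^2I)$. Averaging over the coupling and over $G_F$, and using Jensen's inequality, we find that every event $\mathcal E$ depending on $(G_F,y)$ satisfies
\[
\Pr(\mathcal E)\le3e^{-m/2}+Ck^{-3s}+N^{o(s)}\QQ(\mathcal E)^{1/2}.
\]
The density $\Lambda_F$ exists because of the Gaussian noise. By Markov's inequality, $\mathcal E=\{\Lambda_F>N^{s/2}\}$ has $\QQ(\mathcal E)\le N^{-s/2}$. Hence $\Pr(\mathcal E)\le k^{-2s}$ for large $k$. This is \eqref{eq:local} with $\delta=1/2$. \qed

\section{Proof of Theorem~\ref{thm:decode}}\label{app:decode}

(a) Let $g\in\mathbb R^m$ and $g'\in\mathbb R^{Nd}$ be standard Gaussian vectors. Gordon's min--max inequality \cite{Gordon} gives
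\[
\E\min_{\|v\|=1}\big(\|Dv\|+\kappa\|v\|_{2,1}\big)\ge\frac{\E\|g\|}{\sqrt m}-\E\max_{\|v\|=1}\Big(\frac{\langle g',v\rangle}{\sqrt m}-\kappa\|v\|_{2,1}\Big).
\]
The maximum is at most $m^{-1/2}\big(\sum_i(\|g'[i]\|-\kappa\sqrt m)_+^2\big)^{1/2}$, and this sum has mean at most $2/L$. The minimum is $m^{-1/2}$-Lipschitz in the standardized entries. So whp
\[
\|Dv\|+\kappa\|v\|_{2,1}\ge(1-o(1))\|v\|\qquad\text{for all }v.
\]
Let $v=\hat x-x$ and let $T$ be the support of $x$. Comparing the objective values of $\hat x$ and $x$ gives
\[
\|Dv\|+\kappa\|v\|_{2,1}\le2\|\epsilon\|+2\kappa\|v_T\|_{2,1}\le2\|\epsilon\|+2\kappa\sqrt k\,\|v\|.
\]
Since $2\kappa\sqrt k\to2/\sqrt c<1$, stability follows.

(b) We first bound the branching. Fix $S$ and $D_S$, and take a $\tau/4$-net of the unit sphere of $V_S$ with at most $(12/\tau)^m$ points. In regime $q$, the logarithm of this number is $O(k^{q+1}L\log k)$.

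Moving $\bar r$ by $\tau/4$ changes $\Delta_w$ by at most $\tau\|M_w\|/2$. A word that is flagged for $r$ therefore satisfies the event of Lemma~\ref{lem:cert}(a) at the nearest net point. At a fixed point, these events are independent for words that share no letters. Put $B=k^{q+2}$. The probability that some $S$ and some $r$ have $B$ flagged words, no two sharing a letter, is at most
\[
(N+1)^k\,e^{O(k^{q+1}L\log k)}\,\big(2N^q\cdot3N^{-2q-1}\big)^B=o(1).
\]
Outside this event, each visited set costs at most $B$ rounds and has at most $qB$ children. The depth is at most $k$, which gives the stated complexity.

Next, let $T$ minimize $\|P_T^\perp y\|$ among the $k$-sets, and let $S$ be a largest visited subset of $T$. We claim that
\[
\|P_S^\perp y\|\le\|P_T^\perp y\|/\eta_0.
\]
This is clear if $S=T$ or $P_S^\perp y=0$. Otherwise, a flagged word with all its letters in $T\setminus S$ would share a letter with the maximal family chosen at $S$. The algorithm would then visit a larger subset of $T$. So there is no such word, and Lemma~\ref{lem:cert}(b) proves the claim. The output has residual at most $\|P_S^\perp y\|$, which proves the approximation bound.

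If $y=Dx+\epsilon$, it follows that $\|D(\hat x-x)\|\le(1+1/\eta_0)\|\epsilon\|$. For $c>2$, (F1) and a union bound show that whp every submatrix of $2k$ blocks has least singular value at least $1-\sqrt{2/c}-o(1)$. Hence the decoder is stable. \qed

\begin{thebibliography}{99}

\bibitem{EKB} Y.~C. Eldar, P.~Kuppinger and H.~B\"olcskei, Block-sparse signals: Uncertainty relations and efficient recovery, \emph{IEEE Trans. Signal Process.} 58 (2010).

\bibitem{CCLX} S.~Chen, Z.~Cheng, C.~Liu and F.~Xi, A blind stopping condition for orthogonal matching pursuit with applications to compressive sensing radar, \emph{Signal Process.} 165 (2019).

\bibitem{LXWT} L.~Lu, W.~Xu, Y.~Wang and Z.~Tian, Compressive spectrum sensing using blind-block orthogonal least squares, arXiv:2211.07182 (2022).

\bibitem{DT} D.~L. Donoho and J.~Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, \emph{J. Amer. Math. Soc.} 22 (2009).

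\bibitem{SPH} M.~Stojnic, F.~Parvaresh and B.~Hassibi, On the reconstruction of block-sparse signals with an optimal number of measurements, \emph{IEEE Trans. Signal Process.} 57 (2009).

\bibitem{Stojnic} M.~Stojnic, Block-length dependent thresholds in block-sparse compressed sensing, arXiv:0907.3679 (2009).

\bibitem{ME} M.~Mishali and Y.~C. Eldar, Blind multiband signal reconstruction: Compressed sensing for analog signals, \emph{IEEE Trans. Signal Process.} 57 (2009).

\bibitem{DJM} D.~L. Donoho, I.~Johnstone and A.~Montanari, Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising, \emph{IEEE Trans. Inf. Theory} 59 (2013).

\bibitem{FP} A.~S. Bandeira, A.~El Alaoui, S.~B. Hopkins, T.~Schramm, A.~S. Wein and I.~Zadik, The Franz--Parisi criterion and computational trade-offs in high dimensional statistics, \emph{NeurIPS} (2022).

\bibitem{DKWB} Y.~Ding, D.~Kunisky, A.~S. Wein and A.~S. Bandeira, The average-case time complexity of certifying the restricted isometry property, \emph{IEEE Trans. Inf. Theory} 67 (2021).

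\bibitem{KKMR} J.~Kelner, F.~Koehler, R.~Meka and D.~Rohatgi, Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps, \emph{COLT} (2024).

\bibitem{BDT} R.-D. Buhai, J.~Ding and S.~Tiegel, Computational-statistical gaps for improper learning in sparse linear regression, \emph{COLT} (2024).

\bibitem{CLTZ} Z.~Chen, J.~Li, K.~Tian and Y.~Zhu, Separating oblivious and adaptive models of variable selection, arXiv:2602.16568 (2026).

\bibitem{BKW} A.~S. Bandeira, D.~Kunisky and A.~S. Wein, Computational hardness of certifying bounds on constrained PCA problems, \emph{ITCS} (2020).

\bibitem{BMR} J.~Banks, S.~Mohanty and P.~Raghavendra, Local statistics, semidefinite programming, and community detection, \emph{SODA} (2021).

\bibitem{Bolthausen} E.~Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model, \emph{Comm. Math. Phys.} 325 (2014).

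\bibitem{Reeves} G.~Reeves, Dimension-free bounds for generalized first-order methods via Gaussian coupling, arXiv:2508.10782 (2025).

\bibitem{Anshelevich} M.~Anshelevich, Free martingale polynomials, \emph{J. Funct. Anal.} 201 (2003).

\bibitem{DS} K.~R. Davidson and S.~J. Szarek, Local operator theory, random matrices and Banach spaces, in \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, North-Holland, 2001.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{NS} A.~Nica and R.~Speicher, \emph{Lectures on the Combinatorics of Free Probability}, Cambridge University Press, 2006.

\bibitem{Kunisky} D.~Kunisky, Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing, arXiv:2403.07862 (2024).

\bibitem{BLS} F.~Bunea, J.~Lederer and Y.~She, The group square-root Lasso: Theoretical properties and fast algorithms, \emph{IEEE Trans. Inf. Theory} 60 (2014).

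\bibitem{PJ} H.~B. Petersen and P.~Jung, Robust instance-optimal recovery of sparse signals at unknown noise levels, \emph{Inf. Inference} 11 (2022).

\bibitem{Szego} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem{Gordon} Y.~Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, Springer, 1988.

\end{thebibliography}
\end{document}
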